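\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pay}{\mathtt{Pay}}

\title{Learning by Asking: Logarithmic Regret in the\\ Generalized Principal-Agent Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online generalized principal-agent model of Wu, Zhong and Yang (2025). A principal with $d$ actions, who knows neither party's reward function, faces an informed, discounting agent with $K\ge2$ private types and hidden actions. The best known regret bound is $O(\sqrt T\log^3T)$, with an instance-dependent constant that is exponential in the dimension. We show that the optimal regret is logarithmic. Our algorithm knows neither the horizon nor the discount factor $\gamma$. Almost surely, its pseudo-regret is at most $80K\min\{K,d\}\log T/\log K$ plus an explicit term that depends only on $(K,d,\gamma)$. It needs no separation between types, no lower bound on their probabilities, and no uniqueness of best responses. The algorithm combines (i) payments made by offering the agent a choice, (ii) a small share of the principal's reward, and (iii) a randomized test that makes the agent recommend a nearly optimal mechanism. We also prove an $\Omega(K^2\log T/\log K)$ lower bound. It matches the leading term up to a universal constant when $d\ge K^2$, and up to a factor $O(1/(1-\gamma))$ when $d\ge2K$.
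\end{abstract}

\tableofcontents

\section{Introduction}

In the generalized principal-agent model \cite{myerson,gan}, a principal commits to a mechanism, an agent reports a private type, and both parties then act. Contract design, information design and Bayesian Stackelberg games all fit this description. A principal who knows the environment finds her best mechanism by linear programming. One who does not must learn it from an agent who may profit from misleading her.

Wu, Zhong and Yang \cite{wzy} formulated this learning problem. Their agent knows the instance and the principal's algorithm, draws a fresh type in each round, and maximizes his $\gamma$-discounted reward. Their main theorem \cite[Theorems 3.3 and B.1]{wzy} bounds the expected regret by $C_*\sqrt T(\log T)^3$. The constant $C_*$ depends on the instance, through the rarest type and the angles between the types' reward vectors among other things, and it is exponential in the dimension. Three obstacles stand in the way of a better bound.

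\begin{enumerate}
\item[(i)] \emph{Noisy rewards.} A principal who estimates her mean rewards from samples faces a bandit problem, with worst-case regret of order $\sqrt T$.
\item[(ii)] \emph{Fragile incentives.} An optimal mechanism typically leaves some types indifferent. The precision needed to break these ties depends on how close the types are to one another.
\item[(iii)] \emph{No money and no trust.} The agent knows the optimal mechanism. However, the principal has no transfers, does not know which actions he likes, and cannot expect disinterested advice.
\end{enumerate}

This leads to the following question.
\begin{center}
\emph{What is the optimal regret against an informed, non-myopic agent?}
\end{center}

We show that the answer is $\Theta(\log T)$. Our approach is to overcome the third obstacle, which then removes the first two. Whatever his preferences, the agent weakly prefers a choice between two lotteries to one of them alone, so choice can serve as a currency. The principal occasionally pays in this currency in proportion to her last reward, and this makes the agent resolve near-ties in her favor. She also lets him spell out a mechanism through his reports. She scores the recommendation at once and adopts it much later, so that his discounted stake in its adoption is small compared with the score. Spelling out a mechanism to precision $1/\mathrm{poly}(T)$ takes $O(\log T)$ rounds, and these rounds make up the leading term of the regret.

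The resulting bound (Theorem \ref{thm:main}) holds in the protocol of \cite{wzy}, against the same benchmark and under weaker assumptions on the instance. It is uniform over instances and depends on $d$ only polylogarithmically. Our lower bound (Theorem \ref{thm:lower}) shows that the communication cost cannot be avoided, even on instances that satisfy all the assumptions of \cite{wzy}.

The upper bound makes essential use of the agent's knowledge and of his exact optimization. Both are part of the model of \cite{wzy}, although the algorithm there relies on them less than ours does.

\subsection{Related works}

The closest work is \cite{wzy}, and we know of no later improvement of its bound. Learning with menus is also studied in \cite{han}. In Bayesian Stackelberg games without reports and with unknown follower payoffs, \cite{bollini} show that no-regret learning is impossible when only actions are observed, and they obtain $\tilde O(\sqrt T)$ regret when types are revealed.

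\medskip\noindent{\bf Learning against discounting agents.}
Strategic regret was introduced in \cite{amin}. Delaying the use of feedback to limit manipulation is an established technique \cite{golrezaei,haghtalab,wzy}, and we use it too. Fast rates are known when the unknown is a fixed parameter of the agent's own decision problem. Examples are horizon-free regret for pricing with menus \cite{zuo} and $O(\log^2T)$ regret for persuading a receiver with an unknown belief \cite{lilin}. In our setting the types are redrawn and hidden, and the principal's own objective is unknown and observed with noise.

\medskip\noindent{\bf Eliciting advice.}
The idea that an ignorant designer can question informed participants appears in auction theory \cite{caillaud,azar}. Randomizing a decision in order to score advice, and paying an expert a share of the decision maker's utility, come from the literature on decision scoring rules \cite{chen,oesterheld}. Experts with a stake in the decision are treated in \cite{boutilier}. These mechanisms use money. We implement the same ideas with one agent, without transfers and without knowing his preferences.

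\medskip\noindent{\bf Contract design.}
Providing incentives through continuation values is classical \cite{spear}. Giving the agent a small linear share to repair approximate incentive compatibility is a device of \cite{dutting}, which Lemmas \ref{lem:score} and \ref{lem:net} adapt. Our score is a form of the value-function penalty used in bilevel optimization \cite{yezhu}.

\subsection{Notation}

Logarithms are natural, and $y_+=\max\{y,0\}$. We write $\Delta$ for the set of distributions on the principal's actions and $e_x\in\Delta$ for the point mass at $x$. For a vector $v$, let $\spn(v)=\max_xv(x)-\min_xv(x)$. Throughout,
\[
K=|\Theta|,\qquad d=|\cX|,\qquad S=K\min\{K,d\},\qquad H=1/(1-\gamma).
\]

\subsection{Roadmap}

Section \ref{sec:problem} recalls the model. Section \ref{sec:upper} builds the algorithm and states the upper bound, and Section \ref{sec:lower} gives the lower bound. Section \ref{sec:conclusion} lists open questions. All proofs are in the appendices.

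\section{Problem formulation}\label{sec:problem}

\subsection{Generalized principal-agent model}

An instance has a finite type set $\Theta$ with distribution $f$, and finite action sets $\cX$ for the principal and $\mathcal A$ for the agent. It also specifies outcome distributions $F_{\theta,x,a}$ and bounded rewards $U(\theta,x,a,o)$ for the principal and $V(\theta,x,a,o)$ for the agent. A \emph{mechanism} $\Pi=(\Pi_r)_{r\in\Theta}\in\Delta^K$ has one row for each possible report.

The principal announces $\Pi$. The agent, whose type is $\theta\sim f$, reports some $r\in\Theta$. The principal plays $x\sim\Pi_r$. The agent sees $x$ and chooses $a$, and then $o\sim F_{\theta,x,a}$ is drawn.

We normalize $U\in[0,1]$. If instead $|U|\le B$ for a known $B$, as in the algorithm of \cite{wzy}, our upper bound is multiplied by $2B$. No bound on $V$ needs to be known. Write $U(\theta,x,a)$ and $V(\theta,x,a)$ for the means over $o$, and set
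\[
v_\theta(x)=\max_aV(\theta,x,a),\qquad
u_\theta(x)=\max\{U(\theta,x,a):V(\theta,x,a)=v_\theta(x)\}.
\]

\begin{assumption}\label{ass}
We have $K\ge2$ and $\omega:=\sum_\theta f(\theta)\,\spn(v_\theta)>0$.
\end{assumption}

The condition $\omega>0$ says that some type of positive probability cares what the principal does. It follows from Assumption 2.2 of \cite{wzy}. It forces $d\ge2$, and hence $S\ge4$. When $K=1$ there is nothing to report and the problem contains the ordinary $d$-armed bandit, so no uniform logarithmic bound is possible.

\subsection{The online setting}

The game is repeated for $T$ rounds with independent types $\theta_t\sim f$. In round $t$ the principal observes the mechanism $\Pi^t$, the report $r_t$, her action $x_t$, the outcome $o_t$ and her reward $U_t$. Let $\cH_t$ collect her observations before round $t$. She commits to an algorithm $\mathscr A$ and draws $\Pi^t\sim\mathscr A(\cH_t)$. She does not know $f,U,V,F,\gamma$ or $T$.

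As in \cite[Section 2.2]{wzy}, the agent knows all of these as well as $\mathscr A$. At each decision he maximizes his expected $\gamma$-discounted remaining reward, where $\gamma\in(0,1)$. His value functions therefore satisfy $W_{T+1}=0$ and
\begin{equation}\label{eq:bellman}
W_t(h)=\E_{\Pi\sim\mathscr A(h),\,\theta\sim f}\ \max_r\sum_x\Pi_r(x)\max_a
\Big\{V(\theta,x,a)+\gamma\,\E_{o\sim F_{\theta,x,a}}W_{t+1}(h^+)\Big\},
\end{equation}
where $h^+$ is $h$ extended by $(\Pi,r,x,o,U(\theta,x,a,o))$. An \emph{optimal agent} is one whose reports and actions attain these maxima. He may break ties in any way, including at random or according to his private history.

\subsection{Strategic regret and its benchmark}

The benchmark $u_*$ is the value of the linear program
\begin{equation}\label{eq:LP}\tag{LP}
\max_{\Pi\in\Delta^K}\ \sum_\theta f(\theta)\langle u_\theta,\Pi_\theta\rangle
\quad\text{subject to}\quad
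\langle v_\theta,\Pi_\theta\rangle\ge\langle v_\theta,\Pi_{\theta'}\rangle\quad\text{for all }\theta\ne\theta'.
\end{equation}
The pseudo-regret is
\[
\regret(T)=Tu_*-\sum_{t=1}^T\E[U_t\mid\cH_t].
\]
These are the definitions of \cite{wzy}, where best actions are assumed unique. When they are not unique, our choice of $u_\theta$ gives the largest possible benchmark.

\section{Algorithm pipeline and regret upper bound}\label{sec:upper}

\begin{theorem}[Informal]
There is an algorithm whose regret is almost surely $O(S\log T/\log K)$ plus a term that depends only on $(K,d,\gamma)$.
\end{theorem}

We describe the three components of the algorithm and then give the precise statement as Theorem \ref{thm:main}. Assumption \ref{ass} is in force throughout this section, and the proofs are in Appendix \ref{app:upper}.

\subsection{Paying the agent with choice}

For $p\in[0,1]$, the procedure $\Pay(p)$ takes one round. The principal draws a uniformly random ordered pair $(x,x')$ of distinct actions. She forms the mechanism in which every row is $\frac23e_x+\frac13e_{x'}$. With probability $p$ she changes the first row to $\frac13e_x+\frac23e_{x'}$. She announces the result and ignores the feedback.

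For $\eta\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_\eta(\Pi)=\sum_\theta f(\theta)\max_r\sum_x\Pi_r(x)\max_a\big\{V(\theta,x,a)+\eta\,U(\theta,x,a)\big\}.
\end{equation}
This is the one-round value of $\Pi$ to an agent who also receives a share $\eta$ of the principal's reward.

\begin{lemma}\label{lem:pay}
There are numbers $c_0$ and $b\ge\omega/(3d)$, depending only on the instance, such that the mechanism $\Pi$ announced by $\Pay(p)$ satisfies $\E\,\Phi_0(\Pi)=c_0+bp$.
\end{lemma}

The principal never needs to know the exchange rate $b$. The unknown scale $\omega$ will cancel, because it also bounds what the agent can gain by manipulation.

\begin{lemma}\label{lem:range}
For every algorithm, every $t$ and all histories $h,h'$, we have $|W_t(h)-W_t(h')|\le H\omega$.
\end{lemma}

\subsection{Sharing the principal's reward}

For $\eta>0$, define the \emph{score} of a mechanism by
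\[
G_\eta(\Pi)=\big(\Phi_\eta(\Pi)-\Phi_0(\Pi)\big)/\eta .
\]
The score measures what a share is worth to the agent, so he can be paid to maximize it. It is also a guarantee for the principal.

\begin{lemma}\label{lem:score}
If the agent's report and action attain the maxima in \eqref{eq:Phi}, then the principal's expected reward under $\Pi$ is at least $G_\eta(\Pi)$, however ties are broken.
\end{lemma}

Unlike the principal's reward, the score is continuous in $\Pi$, so it survives rounding. Let $\cN(N)$ be the set of mechanisms that have at most $S$ nonzero entries, all of them multiples of $1/N$.

\begin{lemma}\label{lem:net}
For every integer $N\ge1$ and every $\eta>0$,
\[
|\cN(N)|\le(KdN)^S,\qquad
\max_{\Pi\in\cN(N)}G_\eta(\Pi)\ge u_*-\frac dN\Big(1+\frac{2\omega}\eta\Big).
\]
\end{lemma}

\subsection{Eliciting a recommendation}

The algorithm runs in episodes $k=1,2,\dots$. Let $n_1=2$ and $n_{k+1}=n_k^2$. Let $N_k$ be the least power of two that is at least $7d^2n_k^6$, and put
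\[
\cN_k=\cN(N_k),\qquad \ell_k=\big\lceil S\log(KdN_k)/\log K\big\rceil .
\]
By Lemma \ref{lem:net} we can fix a surjection $\mathsf{dec}_k:\Theta^{\ell_k}\to\cN_k$. Let $\Pi^\circ$ be a dummy mechanism whose rows all equal the same point mass.

\begin{algorithm}[ht]
\caption{Ask, test and share}\label{alg}
Set $\hat\Pi^1=\Pi^\circ$. For $k=1,2,\dots$, run the following phases.
\begin{enumerate}
\item \textbf{Ask} ($\ell_k$ rounds). Announce $\Pi^\circ$ in each round. Let $w\in\Theta^{\ell_k}$ be the sequence of reports, and set $\hat\Pi^{k+1}=\mathsf{dec}_k(w)$.
\item \textbf{Test} (2 rounds). Announce a uniformly random $Q\in\cN_k$ and observe the reward $u$. In the next round, run $\Pay\big(u\,\one\{Q=\hat\Pi^{k+1}\}/n_{k+1}\big)$.
\item \textbf{Share} ($n_k$ rounds). Each round is a \emph{work round} or a \emph{payment round}. A round that follows a work round of this phase is a payment round with probability $1/n_k$, decided by a fresh coin. All other rounds are work rounds. In a work round, announce $\hat\Pi^k$. In a payment round $t$, run $\Pay(U_{t-1})$.
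\end{enumerate}
\end{algorithm}

Mechanisms announced by $\Pay$ have an entry $1/3$, and all others have dyadic entries. The kind of each past round can thus be read from $\cH_t$, so Algorithm \ref{alg} is an algorithm in the sense of Section \ref{sec:problem}.

The tested mechanism $Q$ is independent of the recommendation. The recommendation therefore affects only the payment that follows the test and, more than $n_k$ rounds later, the next episode. Write $\eta_k=\gamma b/n_k$ and
\[
n_\star=\max\big\{42\,SH\log(KdH),\ \gamma^{-1/2}\big\}.
\]

\begin{lemma}\label{lem:work}
Let $t<T$ be a work round of episode $k$ that is not the last round of the episode. In round $t$, an optimal agent attains the maxima that define $\Phi_{\eta_k}(\hat\Pi^k)$.
\end{lemma}

\begin{lemma}\label{lem:ask}
Suppose that $n_k\ge n_\star$ and that episode $k$ ends by round $T$. Then the recommendation of an optimal agent satisfies $G_{\eta_{k+1}}(\hat\Pi^{k+1})\ge u_*-2/n_{k+1}$.
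\end{lemma}

\subsection{Regret upper bound}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for every $\gamma\in(0,1)$, every $T\ge1$ and every optimal agent, Algorithm \ref{alg} satisfies, almost surely,
\[
\regret(T)\le\frac{80\,S}{\log K}\log T+3n_\star^2
=O\bigg(\frac{K\min\{K,d\}}{\log K}\log T+\frac{S^2}{(1-\gamma)^2}\log^2\frac{Kd}{1-\gamma}+\frac1\gamma\bigg).
\]
\end{theorem}

Because the bound holds almost surely, it strengthens the expected, asymptotic and high-probability upper bounds of \cite[Theorem 3.3]{wzy} at once. Unlike the familiar logarithmic bounds for bandits, it involves no suboptimality gap.

\begin{remark}
The agent's foresight helps the principal. Consider a myopic agent ($\gamma=0$) with one action and a fixed tie-breaking rule, and let the law of the principal's reward depend only on $x$. The reports then reveal nothing about her mean rewards. The bandit lower bound of \cite{auer} gives worst-case regret $\Omega(\sqrt{dT})$ for $T\ge d$.
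\end{remark}

\section{Regret lower bound}\label{sec:lower}

Let $K\ge2$ and $d\ge2K$, so that $S=K^2$. Put $\chi=1$ if $d\ge K^2$, and $\chi=H$ otherwise. The proofs for this section are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is a family of instances $\mathscr P_z$, indexed by a Euclidean cube $Z$, with the following property. Fix any algorithm, which may depend on $T$, $\gamma$ and the family. If $T\ge2$ and $\sqrt T>128K^5H\log T$, then there is a $z\in Z$ such that, for every optimal agent,
\begin{equation}\label{eq:lower}
\E[\regret(T)]\ge\frac{K^2\log T}{28000\,\chi\log K}\qquad\text{on }\mathscr P_z .
\end{equation}
Moreover, for Lebesgue-almost every $z\in Z$, \eqref{eq:lower} holds for all sufficiently large $T$ that are powers of two.
\end{theorem}

The last statement shows that even instance-dependent constants do not allow $o(\log T)$ regret.

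\subsection{The hard instances}

Split $\Theta$ into sets $I$ and $J$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let $m=|I||J|$, so that $K^2/5\le m\le K^2/4$. Types are uniformly distributed, and the agent has a single action.

Choose distinct actions $s_\theta\in\cX$ for $\theta\in\Theta$. Among the remaining actions choose $Y=\{y_{ij}:i\in I,\,j\in J\}$ as follows. If $d\ge K^2$, all the $y_{ij}$ are distinct. Otherwise, $y_{ij}=y_{i'j'}$ exactly when $j=j'$. For $i\in I$ and $j\in J$, define the sets of \emph{proper} actions
\[
A_i=\{s_i\}\cup\{y_{ij'}:j'\in J\},\qquad A_j=\{s_j\}.
\]
Let $\kappa=1/(200H)$ and $\bar u(x)=\frac12+\kappa\one\{x\in Y\}$. The outcome is the principal's reward. It is Bernoulli with mean $\bar u(x)$ if $x\in A_\theta$, and with mean $1/4$ otherwise.

For $z\in Z=(0,1/(32K)]^{I\times J}$, put $\bar z_i=\sum_jz_{ij}$ and $c_{ij}=(\bar z_i+z_{ij})/(1-\bar z_i)\in(0,1/8)$. The agent's rewards are
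\[
v_i(x)=-\one\{x\notin A_i\},\qquad
v_j(x)=\begin{cases}
1+\one\{j'=j\}&\text{if }x=y_{i'j'}\in Y,\\
-c_{i'j}&\text{if }x=s_{i'}\text{ with }i'\in I,\\
0&\text{otherwise.}
\end{cases}
\]
Thus $v_\theta=0$ on $A_\theta$ and $|v_\theta|\le2$ everywhere. Also, $v_j\ge-1/8$ everywhere and $v_j\ge1$ on $Y$. The principal gains slightly from giving type $i$ the actions $y_{ij}$, but these actions tempt the types in $J$ to imitate him. The parameter $z$ determines how much of them she can offer.

No $v_\theta$ is constant, and none is an affine function of another. Indeed, each $v_i$ takes two values, and the sets $A_i$ are distinct and never complementary. Each $v_j$ takes at least three values. For $j\ne j'$, the vectors $v_j$ and $v_{j'}$ equal $(0,2,1)$ and $(0,1,2)$ on $(s_j,y_{ij},y_{ij'})$. The normalized reward vectors are therefore distinct and not antipodal, and $\mathscr P_z$ meets the regularity assumptions of \cite{wzy}.

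\subsection{Regret as the price of information}

Fix $z$, an algorithm and an optimal agent, and let $R=\E[\regret(T)]$. Let $q_t=\Pi^t_{r_t}$ be the selected row, and let $\varepsilon_t=1-q_t(A_{\theta_t})$ be its mass on improper actions. When $\theta_t=i\in I$, set
\[
\delta_t=\big(q_t(y_{ij})-z_{ij}\big)_{j\in J},\qquad
\sigma_t=\frac1{|J|}\sum_{j\in J}\langle v_j,q_t\rangle_+ .
\]
When $\theta_t\in J$, set $\delta_t=0$ and $\sigma_t=0$. Finally, let $M=\sum_t\E\varepsilon_t$ and $D=\sum_t\E\|\delta_t\|_\infty$.

The principal can use future rounds to deter imitation, so the constraints of \eqref{eq:LP} need not hold in each round. The first lemma shows that such deterrence requires improper actions. The second shows that it never pays.

\begin{lemma}\label{lem:IC}
$\sum_t\E\sigma_t\le10HM$.
\end{lemma}

\begin{lemma}\label{lem:sharp}
$R\ge M/8+D/(1200KH)$.
\end{lemma}

Low regret now has two conflicting consequences. The principal must locate $z$ accurately, and yet her observations carry little information about it.

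\begin{lemma}\label{lem:info}
Let $\P_z$ be the law of $\cH_{T+1}$. There are a randomized estimator $\hat z$ based on $\cH_{T+1}$ and a law $\P_0$, neither depending on $z$ or on the agent's strategy, such that
\[
\E\|\hat z-z\|_\infty\le1600K^2HR/T,\qquad \KL(\P_z\,\|\,\P_0)\le1400\,\chi R\log K .
\]
\end{lemma}

Theorem \ref{thm:lower} follows from Lemma \ref{lem:info} by a volume argument.

\section{Conclusion}\label{sec:conclusion}

In the online generalized principal-agent model, the principal can buy a nearly optimal mechanism from the agent at a logarithmic cost in regret. For $d\ge2K$ she cannot pay less in general. Three questions remain open.

\begin{itemize}
\item[--] \textbf{The additive term.} We do not claim that the dependence of $n_\star^2$ on $S$ and $\gamma$ is optimal.
\item[--] \textbf{Few actions.} Our lower bound needs $d\ge2K$, and it loses a factor $H$ when $d<K^2$.
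\item[--] \textbf{Bounded rationality.} The incentive to recommend well is proportional to $1/|\cN_k|$. This is inverse polynomial in $n_k$, but with an exponent of order $S$. Our analysis does not cover agents who ignore such small incentives, or who must themselves learn the principal's rewards.
\end{itemize}

\appendix

\section{Proofs for the regret upper bound}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:pay}}

Since $K\ge2$, the original row is still available after the first row is changed. The change therefore raises the value of type $\theta$ by $\frac13(v_\theta(x')-v_\theta(x))_+$. By the symmetry of the pair $(x,x')$, the claimed identity holds with
\[
b=\frac16\sum_\theta f(\theta)\,\E|v_\theta(x)-v_\theta(x')| .
\]
Let $x^+\ne x^-$ be a maximizer and a minimizer of $v_\theta$. For each of the other $d-2$ actions, the distances from its value to $v_\theta(x^+)$ and to $v_\theta(x^-)$ add up to $\spn(v_\theta)$. Hence the sum of $|v_\theta(x)-v_\theta(x')|$ over the $d(d-1)$ ordered pairs is at least $2(d-1)\spn(v_\theta)$. This gives $b\ge\omega/(3d)$. \qed

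\subsection{Proof of Lemma \ref{lem:range}}

Let $v^-=\sum_\theta f(\theta)\min_xv_\theta(x)$. Backward induction in \eqref{eq:bellman} gives
\[
v^-\sum_{j=0}^{T-t}\gamma^j\le W_t(h)\le(v^-+\omega)\sum_{j=0}^{T-t}\gamma^j
\]
for every $h$. The sum is at most $H$. \qed

\subsection{Proof of Lemma \ref{lem:score}}

Let $\bar V$ and $\bar U$ be the expected rewards of the agent and the principal. By hypothesis, $\bar V+\eta\bar U=\Phi_\eta(\Pi)$. Every response satisfies $\bar V\le\Phi_0(\Pi)$. Hence $\bar U\ge G_\eta(\Pi)$. \qed

\subsection{Proof of Lemma \ref{lem:net}}

A member of $\cN(N)$ is determined by a list of $S$ triples (row, column, numerator in $\{1,\dots,N\}$), with repetitions allowed. This proves the size bound.

The program \eqref{eq:LP} is feasible and bounded. In standard form with slack variables it has $K+K(K-1)=K^2$ equations. A basic optimal solution $\Pi^*$ therefore has at most $\min\{K^2,Kd\}=S$ nonzero entries. In each row, round all but one of the nonzero entries down to multiples of $1/N$, and add the removed mass to the remaining one. The result $\Pi$ lies in $\cN(N)$. At most $d/N$ mass moves in each row, so
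\[
|\langle v,\Pi_r-\Pi^*_r\rangle|\le\spn(v)\,d/N\qquad\text{for every vector }v\text{ and every }r.
\]
In particular, $\Phi_0(\Pi)\le\Phi_0(\Pi^*)+\omega d/N$.

Feasibility of $\Pi^*$ gives $\Phi_0(\Pi^*)=\sum_\theta f(\theta)\langle v_\theta,\Pi^*_\theta\rangle$. In \eqref{eq:Phi}, take $r=\theta$ and the action that defines $u_\theta(x)$. Since $\spn(u_\theta)\le1$,
\[
\Phi_\eta(\Pi)\ge\sum_\theta f(\theta)\langle v_\theta+\eta u_\theta,\Pi_\theta\rangle
\ge\Phi_0(\Pi^*)-\omega d/N+\eta\,(u_*-d/N).
\]
Subtract the bound on $\Phi_0(\Pi)$ and divide by $\eta$. \qed

\subsection{Proof of Lemma \ref{lem:work}}

Fix the history before round $t$. The algorithm uses the feedback of round $t$ only as the argument of $\Pay$ in round $t+1$. With probability $1-1/n_k$, round $t+1$ is a work round, and then the agent's value does not depend on that feedback.

With probability $1/n_k$, round $t+1$ is a payment round. The algorithm's behavior from round $t+2$ on then depends neither on the feedback of rounds $t$ and $t+1$ nor on which mechanism $\Pay$ drew. By Lemma \ref{lem:pay}, the agent's value in this case is a constant plus $bU_t$.

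Thus $W_{t+1}=c+bU_t/n_k$, where $c$ does not depend on $(r_t,x_t,o_t,U_t)$. The expression in braces in \eqref{eq:bellman} becomes $V(\theta,x,a)+\eta_kU(\theta,x,a)+\gamma c$, which proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:ask}}

Fix the history before episode $k$, and write $n=n_k$ and $\eta=\eta_{k+1}=\gamma b/n^2$. By Lemma \ref{lem:pay},
\begin{equation}\label{eq:scale}
\omega/\eta\le3dn^2/\gamma .
\end{equation}

\noindent{\bf Step 1: the value of a recommendation.}
Suppose the agent recommends $\Pi\in\cN_k$. Below, $c_1,c_2,c_3$ depend neither on $\Pi$ nor on anything else that happens in episode $k$.

From episode $k+1$ on, the algorithm depends on the past only through $\Pi$. Let $\Xi(\Pi)$ be the agent's value at the start of that episode. The share phase of episode $k$ uses neither $\Pi$ nor the results of the test, and it cannot change $\Pi$. By backward induction, the value at the start of that phase is $c_1+\gamma^n\Xi(\Pi)$.

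By Lemma \ref{lem:pay}, the value at the start of the second test round is
\[
c_2+b\,u\,\one\{Q=\Pi\}/n^2+\gamma^{n+1}\Xi(\Pi).
\]
In the first test round, the agent therefore holds the share $\eta$ if $Q=\Pi$, and no share otherwise. His value at the start of that round is
\begin{align*}
\Psi(\Pi)&=\frac1{|\cN_k|}\Big(\Phi_\eta(\Pi)+\sum_{Q\in\cN_k\setminus\{\Pi\}}\Phi_0(Q)\Big)+\gamma c_2+\gamma^{n+2}\Xi(\Pi)\\
&=c_3+\frac{\eta}{|\cN_k|}G_\eta(\Pi)+\gamma^{n+2}\Xi(\Pi).
\end{align*}

\noindent{\bf Step 2: the agent maximizes $\Psi$.}
In the ask phase all rows are equal, and the algorithm records only the reports. By backward induction, the value after $j$ reports is a constant plus $\gamma^{\ell_k-j}\max_w\Psi(\mathsf{dec}_k(w))$, where $w$ ranges over the words that extend those reports. Since $\gamma>0$, each optimal report preserves this maximum. As $\mathsf{dec}_k$ is onto, $\hat\Pi^{k+1}$ maximizes $\Psi$ over $\cN_k$.

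By Lemma \ref{lem:range}, $\Xi$ varies by at most $H\omega$. Together with Lemma \ref{lem:net} and \eqref{eq:scale}, this gives
\begin{align}
G_\eta(\hat\Pi^{k+1})&\ge\max_{\Pi\in\cN_k}G_\eta(\Pi)-|\cN_k|\,\gamma^{n+2}H\omega/\eta\notag\\
&\ge u_*-\frac{7d^2n^2}{\gamma N_k}-3dHn^2|\cN_k|\,\gamma^n.\label{eq:errors}
\end{align}

\noindent{\bf Step 3: each error term in \eqref{eq:errors} is at most $n^{-2}$.}
The first is at most $1/(\gamma n^4)\le n^{-2}$, because $n^2\ge1/\gamma$. For the second, $N_k\le14d^2n^6$ and $K,d\ge2$ imply
\begin{equation}\label{eq:size}
\log(KdN_k)\le6\log(Kdn).
\end{equation}
Put $\beta=KdH\ge4$. Using $S\ge4$, we get
\[
\log\big(3dHn^4|\cN_k|\big)\le4\log(\beta n)+6S\log(\beta n)\le7S\log(\beta n).
\]
Since $\gamma^n\le e^{-n/H}$, it suffices to show that $n\ge7SH\log(\beta n)$. This holds at $n'=42SH\log\beta$, because $SH\le\beta$ gives $\beta n'\le42\beta^2\log\beta\le\beta^6$. It then holds for all $n\ge n'$, because $n/\log(\beta n)$ is increasing in that range. \qed

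\subsection{Proof of Theorem \ref{thm:main}}

Every round contributes at most $1$ to the regret, so we may assume $T\ge2$. Call episode $k$ \emph{reliable} if $k\ge2$ and $n_{k-1}\ge n_\star$. An unreliable episode has $n_k<n_\star^2$. Since $n_k$ at least doubles with $k$, the share phases of all unreliable episodes contain at most $2n_\star^2$ rounds.

Let $t<T$ lie in the share phase of a reliable episode $k$, and suppose it is not the last round of that phase. Given $\cH_t$, it is a work round with probability at least $1-1/n_k$. In that case Lemmas \ref{lem:work}, \ref{lem:score} and \ref{lem:ask} show that the expected reward is at least $u_*-2/n_k$. Rewards are nonnegative, so almost surely
\[
\E[U_t\mid\cH_t]\ge(1-1/n_k)(u_*-2/n_k)_+\ge u_*-3/n_k .
\]
Apart from round $T$, the share phase of a reliable episode therefore contributes at most $3+1=4$.

Let $\bar k$ be the episode that contains round $T$. Charging $1$ for every ask round and every test round, we obtain
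\[
\regret(T)\le1+2n_\star^2+\sum_{k\le\bar k}(\ell_k+6)
\le1+2n_\star^2+\frac{8S}{\log K}\sum_{k\le\bar k}\log(Kdn_k),
\]
where the second inequality uses \eqref{eq:size} and $2S\ge7$.

Either $\bar k=1$ or $n_{\bar k-1}\le T$, so $n_{\bar k}\le T^2$. As $n_k=2^{2^{k-1}}$, it follows that $\sum_{k\le\bar k}\log n_k\le4\log T$ and $2^{\bar k}\le6\log T$. Moreover, $\bar k^2\le2^{\bar k+1}$, so
\[
\bar k\log(Kd)\le\tfrac12\bar k^2+\tfrac12\log^2(Kd)\le6\log T+\tfrac12\log^2(Kd).
\]
Therefore
\[
\regret(T)\le\frac{80S}{\log K}\log T+2n_\star^2+1+6S\log^2(Kd).
\]
The last two terms add up to at most $n_\star^2$. \qed

\section{Proofs for the regret lower bound}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:IC}}

Let $\E_t$ denote expectation given $\Pi^t$ and everything before round $t$, and abbreviate $W_{t+1}=W_{t+1}(\cH_{t+1})$. Under this conditioning, let $\phi(\theta,r)$ be the expectation of $|W_{t+1}|$ if the type is $\theta$ and the report is $r$.

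For a given report, the law of $x_t$ does not depend on the type, and all outcome means lie in $[1/4,3/4]$. Hence $\phi(j,r)\le3\phi(\theta,r)$ for all $j,\theta,r$.

Type $j\in J$ could make any report $r$. His actual report is optimal, and its immediate expected reward is at most $2\varepsilon_t$. So
\[
\langle v_j,\Pi^t_r\rangle-\phi(j,r)\le\xi_j:=\E_t\big[2\varepsilon_t+|W_{t+1}|\ \big|\ \theta_t=j\big]\qquad\text{for all }r.
\]
Taking $r=r_t$ gives $\langle v_j,q_t\rangle_+\le\xi_j+3\phi(\theta_t,r_t)$. Since $|J|\ge K/2$, the average of the $\xi_j$ is at most $2\E_t[2\varepsilon_t+|W_{t+1}|]$. The event $\theta_t\in I$ has conditional probability at most $1/2$. Therefore
\[
\E\sigma_t\le2\E\varepsilon_t+4\E|W_{t+1}| .
\]
Finally, $W_{t+1}$ is the conditional expectation of the discounted reward that the optimal agent actually receives. Thus $\E|W_{t+1}|\le2\sum_{\tau=t+1}^T\gamma^{\tau-t-1}\E\varepsilon_\tau$. Summing over $t$ gives $\sum_t\E\sigma_t\le2M+8HM\le10HM$. \qed

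\subsection{Proof of Lemma \ref{lem:sharp}}

Consider the mechanism with rows $(1-\bar z_i)e_{s_i}+\sum_jz_{ij}e_{y_{ij}}$ for $i\in I$ and $e_{s_j}$ for $j\in J$. A type in $I$ gets $0$ from his own row, which is his largest possible reward. By the choice of $c_{ij}$, a type in $J$ gets $0$ from every row. The mechanism is thus feasible for \eqref{eq:LP}, and $u_*\ge\frac12+\frac\kappa K\sum_i\bar z_i$.

Let $\bar\delta_t$ be the sum of the coordinates of $\delta_t$. Then
\[
\E U_t=\frac12-\frac14\E\varepsilon_t+\frac\kappa K\sum_i\bar z_i+\kappa\,\E\bar\delta_t,
\]
and hence
\begin{equation}\label{eq:R}
R\ge M/4-\kappa\sum_t\E\bar\delta_t .
\end{equation}

Suppose $\theta_t=i\in I$, and drop the index $t$. Put $\lambda_j=(1+c_{ij})\bar\delta+\delta_j$. Since $q(s_i)\le1-\bar z_i-\bar\delta$ and $v_j\ge-1/8$,
\[
\langle v_j,q\rangle\ge(\bar z_i+\bar\delta)+(z_{ij}+\delta_j)-c_{ij}(1-\bar z_i-\bar\delta)-\varepsilon/8=\lambda_j-\varepsilon/8 .
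\]
Thus $\sum_j(\lambda_j)_+\le|J|(\sigma+\varepsilon/8)$.

Next, $\sum_j\lambda_j=\Gamma\bar\delta$, where $\Gamma=1+\sum_j(1+c_{ij})$ lies between $|J|$ and $3K$. It follows that $|\delta_j|\le|\lambda_j|+\Gamma|\bar\delta|\le2\sum_{j'}|\lambda_{j'}|$. Consequently,
\[
-\bar\delta=\frac{\sum_j|\lambda_j|-2\sum_j(\lambda_j)_+}{\Gamma}
\ge\frac{\|\delta\|_\infty}{6K}-2\sigma-\frac\varepsilon4 .
\]
The inequality between the outer terms also holds when $\theta_t\in J$. Substituting it in \eqref{eq:R} and applying Lemma \ref{lem:IC} gives
\[
R\ge\frac M4+\frac{\kappa D}{6K}-\kappa\Big(20H+\frac14\Big)M .
\]
The claim follows from $\kappa=1/(200H)$. \qed

\subsection{Proof of Lemma \ref{lem:info}}

\noindent{\bf Step 1: reading the type from the selected row.}
We define a map $g:\Delta\to\Theta$, independent of $z$, such that
\begin{equation}\label{eq:L}
L:=\sum_t\P\big(g(q_t)\ne\theta_t\big)\le84\chi M\le672\chi R .
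\end{equation}
The second inequality follows from Lemma \ref{lem:sharp}, so it remains to prove the first.

If $d\ge K^2$, the sets $A_\theta$ are disjoint. Let $g(q)$ be the first type that maximizes $q(A_\theta)$. Then $g(q_t)\ne\theta_t$ forces $\varepsilon_t\ge1/2$, so $L\le2M$.

Otherwise, let $g(q)$ be the first type that maximizes $q(s_\theta)$. If $g(q_t)\ne\theta_t$, then $q_t(s_{\theta_t})\le1/2$. So either $\varepsilon_t\ge1/4$, or $\theta_t\in I$ and $q_t(Y)\ge1/4$. In the latter case $\langle v_j,q_t\rangle\ge1/4-1/8$ for all $j\in J$, and so $\sigma_t\ge1/8$. By Lemma \ref{lem:IC}, $L\le4M+80HM\le84HM$.

\medskip\noindent{\bf Step 2: the estimator.}
Call $\Pi$ \emph{regular} if $r\mapsto g(\Pi_r)$ is a bijection of $\Theta$. For regular $\Pi$, let $\zeta_{ij}(\Pi)=\Pi_r(y_{ij})$, where $r$ is the report with $g(\Pi_r)=i$. For other $\Pi$, let $\zeta(\Pi)=0$. We claim that
\[
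\|\zeta(\Pi^t)-z\|_\infty\le K\,\E\big[\|\delta_t\|_\infty+\one\{g(q_t)\ne\theta_t\}\ \big|\ \Pi^t\big].
\]
The left side is at most $1$, and $\theta_t$ is uniform given $\Pi^t$. If $\Pi^t$ is not regular, then some type is not the label of any row, so the right side is at least $1$. If $\Pi^t$ is regular, let $(i,j)$ attain the norm on the left. With probability $1/K$ we have $\theta_t=i$, and then either $g(q_t)\ne\theta_t$ or $\|\delta_t\|_\infty$ equals the left side. This proves the claim.

Let $\hat z=\zeta(\Pi^\tau)$, where $\tau$ is an independent uniform element of $\{1,\dots,T\}$. By Lemma \ref{lem:sharp} and \eqref{eq:L},
\[
\E\|\hat z-z\|_\infty\le K(D+L)/T\le K(1200KH+672H)R/T\le1600K^2HR/T .
\]

\noindent{\bf Step 3: the reference law.}
Under $\P_0$ the same algorithm is run, but each report is uniform on $\Theta$ and each outcome is Bernoulli with mean $\bar u(x_t)$. We apply the chain rule for relative entropy. The draws of $\Pi^t$ and $x_t$ have the same conditional laws under $\P_z$ and $\P_0$, so they contribute nothing.

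For the report, condition on $(\cH_t,\Pi^t)$, and let $p_r$ be the probability that $r_t=r$. The type is uniform, so
\[
p_r\le1/K+\P\big(r_t=r,\ g(q_t)\ne\theta_t\mid\cH_t,\Pi^t\big).
\]
By convexity, $y\log y\le2(y-1)_+\log K$ for $0\le y\le K$. Hence
\[
\sum_rp_r\log(Kp_r)\le2\log K\sum_r(p_r-1/K)_+\le2\log K\cdot\P\big(g(q_t)\ne\theta_t\mid\cH_t,\Pi^t\big).
\]
In total, the reports contribute at most $2L\log K$.

For the outcome, condition also on $(r_t,x_t)$. Its law is a mixture of $\mathrm{Ber}(\bar u(x_t))$ and $\mathrm{Ber}(1/4)$. The weight of the second component is the conditional probability that $x_t\notin A_{\theta_t}$. Relative entropy is convex, and $\KL(\mathrm{Ber}(1/4)\,\|\,\mathrm{Ber}(p))<1$ for $p\in[1/2,3/4]$. The outcomes therefore contribute at most $M$. Altogether,
\[
\KL(\P_z\,\|\,\P_0)\le2L\log K+M\le(1344\chi\log K+8)R\le1400\chi R\log K .
\]
This completes the proof. \qed

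\subsection{Proof of Theorem \ref{thm:lower}}

For $T\ge2$, put
\[
\bar R=\frac{m\log T}{5600\,\chi\log K},\qquad \rho=\frac{3200K^2H\bar R}{T}.
\]
Since $K^2/5\le m\le K^2/4$, the number $\bar R$ is at least the right side of \eqref{eq:lower}, and $2\rho\le K^4H(\log T)/T$. Let $\psi(z)=\P_0(\|\hat z-z\|_\infty\le\rho)$. By Fubini's theorem, $\int_Z\psi(z)\,dz\le(2\rho)^m$.

Suppose that $R\le\bar R$ on $\mathscr P_z$ for some optimal agent. By Lemma \ref{lem:info} and Markov's inequality, the event $E=\{\|\hat z-z\|_\infty\le\rho\}$ has $\P_z(E)\ge1/2$. The same lemma gives $\KL(\P_z\,\|\,\P_0)\le\frac m4\log T$. By data processing,
\[
\KL(\P_z\,\|\,\P_0)\ge\P_z(E)\log\frac1{\P_0(E)}-\log2 .
\]
Hence $\psi(z)\ge\frac14T^{-m/2}$.

Every such $z$ thus lies in the measurable set $Z_T=\{z\in Z:\psi(z)\ge\frac14T^{-m/2}\}$, and
\[
\mathrm{vol}(Z_T)\le4T^{m/2}(2\rho)^m\le4\Big(\frac{K^4H\log T}{\sqrt T}\Big)^m .
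\]
If $\sqrt T>128K^5H\log T$, this is less than $\mathrm{vol}(Z)=(32K)^{-m}$. So $Z\setminus Z_T$ is nonempty, and each of its points satisfies \eqref{eq:lower} for every optimal agent.

Finally, $\sum_k\mathrm{vol}(Z_{2^k})<\infty$. By the Borel--Cantelli lemma, almost every $z$ lies in only finitely many of the sets $Z_{2^k}$. This proves the last statement. \qed

\end{document}
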